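# Competitive Radio and Computational Resource Management for Multi-User Mobile-Edge Computing with Arbitrary Arrivals, Known Fading Statistics and a Load Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online controllers for multi-user mobile-edge computing (MEC) are usually designed by Lyapunov optimization. The resulting $[O(1/V),O(V)]$ guarantee does not say how far the delay is from the best possible. We give a guarantee that does, in the model of Mao, Zhang, Song and Letaief: divisible tasks, local CPUs, a frequency-division fading uplink and a shared server. Task arrivals are bounded and do not anticipate the channel, but are otherwise arbitrary. Fading is i.i.d. over time, and its distribution is known to the controller up to a relative error of $\varepsilon/60$. For every $\varepsilon\in(0,1]$, we construct an online algorithm whose expected energy $\mathcal E$ and expected total delay $\mathcal D$ satisfy
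$$\mathcal E+\frac{\varepsilon^4}{4000}\cdot\frac{\mathcal D}{V}\le \mathcal E^*+\frac{\mathcal D^*}{V}.$$
Here $(\mathcal E^*,\mathcal D^*)$ belongs to any schedule that knows all future arrivals and channels and processes $1+\varepsilon$ times the workload. There is no additive term, and the constant is independent of the number of devices, the traffic, the fading distribution and the hardware. We also show that a delay factor $\Omega(1/\varepsilon)$ is unavoidable, that no such bound holds for adversarial channels when $\varepsilon<1$, and that the original Lyapunov algorithms can lose a factor $\Omega(\sqrt N)$ with $N$ devices.

## I. Introduction

Mobile-edge computing lets a device execute a task itself or send it over a wireless link to a nearby server. Waiting saves energy on both paths, because CPUs can run more slowly and transmitters can wait for a good channel. An MEC controller must therefore trade power against delay, for many devices that share the spectrum and the server, without knowing what traffic or channel comes next. This paper asks how much that ignorance costs, and whether the cost grows with the size of the system.

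### A. Related Works

Mao, Zhang, Song and Letaief [1], extending [2], formulated joint radio and computational resource management for multi-user MEC. Using Lyapunov optimization [3], they obtained power within $O(1/V)$ of the minimum with backlog $O(V)$ for i.i.d. arrivals and channels. They also suggested that their algorithm suits unpredictable environments, and presented simulations of its scalability. Their bounds contain constants that grow with the number of devices and the peak rates, and the delay is not compared with that of any other policy.

For stationary traffic, the square-root law of [4], [5] describes the power-delay tradeoff of a fixed fading system as the delay tends to infinity. Delay-aware MEC policies for stationary models were derived in [6]. For arbitrary traffic, the guarantees in [7], [8] are additive. They compare power or utility with a benchmark of limited lookahead or burstiness, and they bound the backlog in terms of system parameters.

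Multiplicative guarantees come from online scheduling with resource augmentation [9]. They are known for speed-scalable processors [10], [11], unrelated machines [12], [13], and tandem or networked servers without fading [14], [15]. The closest work is that of Chen, Im and Petety [16]. They showed that gradient descent on the cost of clearing the current backlog is $(1+\varepsilon)$-speed competitive when that cost is supermodular, and they derived supermodularity from a substitutes property. Versions with unknown job sizes are studied in [17], [18]. In [16]–[18] the set of feasible rates is fixed over time.

We borrow the supermodular clearing cost and the form of the potential function from [12], [16], and greedy dispatch from [12], [13]. These tools do not apply directly to MEC, for two reasons. First, service is random, and a non-causal schedule can time its transmissions to channel states that occur arbitrarily rarely. Second, an offloaded bit needs both the radio and the server, so these two resources are not substitutes.

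### B. Contributions

- We give an online algorithm for the model of [1] with the guarantee stated in the abstract (Theorem 1). It requires approximately known fading statistics and a load margin $\varepsilon$, but no information about the arrivals. To our knowledge, this is the first guarantee for multi-user MEC with fading that bounds both energy and delay by those of the non-causal optimum, with constants independent of the system.
- We show that joint bandwidth and power allocation has the substitutes property, even with peak powers and per-batch rate limits. To handle fading, we limit the share of a batch that may be sent in one slot, and we compute prices as if that share had already left. This avoids any variance bound or union bound over devices.
- We prove three converse results (Theorem 2). The load margin is necessary, and the dependence on $1/\varepsilon$ must be at least linear. Some assumption on the channel is necessary. Both algorithms of [1] can lose a factor $\Omega(\sqrt N)$, even against a benchmark that processes twice the workload.

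We do not close the gap between $\varepsilon^{-1}$ and $\varepsilon^{-4}$. Our algorithm also needs more computation per slot than those of [1], which use no channel statistics.

### C. Organization

Sections II and III give the model and the benchmark. Section IV presents the algorithm, and Section V analyzes it. Section VI contains the converse results, and Section VII concludes.

## II. System Model

We use the system of [1], with $N$ devices, one $M$-core server and time slots of length $\tau$. We write $[x]^+=\max\{x,0\}$. Inequalities between vectors, and the operations $\vee$ and $\wedge$ (maximum and minimum), are componentwise.

### A. Computation Task and Task Queueing Models

In slot $t$, a *batch* of $A_i(t)$ bits arrives at device $i$. It is arbitrarily divisible and can be served from slot $t+1$. The buffer $Q_i$ at the device and the buffer $T_i$ at the server start empty and obey
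$$
\begin{aligned}
Q_i(t+1)&=[Q_i(t)-D_{l,i}(t)-D_{r,i}(t)]^++A_i(t),\\
T_i(t+1)&=[T_i(t)-D_{s,i}(t)]^++\min\{[Q_i(t)-D_{l,i}(t)]^+,D_{r,i}(t)\}.
\end{aligned}\tag{1}
$$
Here $D_{l,i}$, $D_{r,i}$ and $D_{s,i}$ are the local, radio and server service amounts.

### B. Local Execution Model

A bit of device $i$ needs $L_i>0$ CPU cycles. At frequency $f_i\in[0,f_{i,\max}]$, the device executes $D_{l,i}=\tau f_i/L_i$ bits and consumes power $\kappa_{\mathrm{mob},i}f_i^3$.

### C. MEC Server Execution Model

Device $i$ has channel gain $\Gamma_i(t)$, transmit power $p_i\in[0,p_{i,\max}]$ and a share $\alpha_i\ge0$ of the bandwidth $\omega$, where $\sum_i\alpha_i\le1$. With noise density $N_0$, it can send
$$D_{r,i}=\alpha_i\omega\tau\log_2\Big(1+\frac{\Gamma_i(t)p_i}{\alpha_iN_0\omega}\Big)\tag{2}$$
bits, and none if $\alpha_i=0$. The server chooses frequencies $f_{C,m}\in[0,f_{C_m,\max}]$ and service amounts with $\sum_iL_iD_{s,i}\le\tau\sum_mf_{C,m}$. It consumes power $\sum_m\kappa_{\mathrm{ser},m}f_{C,m}^3$. All peak values are positive.

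### D. Arrival and Channel Processes

Fix $\varepsilon\in(0,1]$, and put
$$\eta=\varepsilon/3,\qquad \xi=\eta/20.$$
Let $\mathcal F_t$ be the history of arrivals and channels before slot $t$. An online algorithm acts in slot $t$ knowing $\mathcal F_t$ and the current observations.

**Assumption 1.** The arrivals satisfy $0\le A_i(t)\le A_{\max}$ for some finite $A_{\max}$.

**Assumption 2.** The controller knows a distribution $\mathsf P$ on $\mathbb R_+^N$ with $\mathsf P(\Gamma_i>0)>0$ for all $i$. For every $t$, the conditional distribution of $\Gamma(t)$ given $\mathcal F_t$ lies between $(1-\xi)\mathsf P$ and $(1+\xi)\mathsf P$.

The value $A_{\max}$ appears in neither the algorithm nor the bound. Assumption 2 holds for i.i.d. fading with a known distribution, with any correlation across devices, provided that arrivals do not anticipate future channels. An adversary may choose the arrivals after seeing all past channels and decisions.

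## III. Problem Formulation

### A. Performance Metrics

For weights $w_1,\dots,w_{N+1}\ge0$, the weighted sum power is
$$P_\Sigma(t)=\sum_iw_i\big(p_i(t)+\kappa_{\mathrm{mob},i}f_i^3(t)\big)+w_{N+1}\sum_m\kappa_{\mathrm{ser},m}f_{C,m}^3(t).$$
Suppose that arrivals stop at an arbitrary finite time $T$, unknown to the controller. Define
$$\mathcal E=\mathbb E\sum_{t\ge0}P_\Sigma(t),\qquad \mathcal D_i=\mathbb E\sum_{t\ge0}\big(Q_i(t)+T_i(t)\big).\tag{3}$$
Thus $\mathcal E$ is the expected weighted energy, with time measured in slots, and $\mathcal D_i$ is the expected total delay of the bits of device $i$. Long-term averages are treated in Corollary 1.

### B. The Non-Causal Benchmark

An *$\varepsilon$-benchmark* is any feasible schedule for the same system and the same channel realization, with arrivals $(1+\varepsilon)A_i(t)$. Its decisions may depend on the entire future. Its quantities are marked with a star.

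Given control parameters $V_1,\dots,V_N>0$, we seek an online algorithm such that
$$\mathcal E+c\sum_i\frac{\mathcal D_i}{V_i}\le\mathcal E^*+\sum_i\frac{\mathcal D_i^*}{V_i}\tag{4}$$
for every $\varepsilon$-benchmark, where $c>0$ depends only on $\varepsilon$.

**Remark 1.** The margin $\varepsilon$ plays the role of the Slater condition in [1]. The coefficient of energy is one on both sides of (4). Hence (4) compares the online power-delay curve with the non-causal curve at a slightly higher load, with only the delay axis rescaled. Corollary 2 makes this precise.

## IV. Online Joint Radio and Computational Resource Management Algorithm

We first define the cost of clearing a backlog and establish its structure. We then use its marginal values as scheduling weights.

### A. Clearing Costs

We divide the system into three *stages* $k\in\{l,r,s\}$: the local CPUs, the radio and the server. Each stage keeps a finite set of *accounts*, each owned by a device. A CPU stage has one account per device. The radio stage has one account per offloaded batch, and radio account $j$ has a *quota* $q_j>0$ that limits its service in one slot. For CPU accounts, set $q_j=\infty$.

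An account $j$ owned by device $i$ has the holding rate
$$h_j=\begin{cases}g_i,&\text{radio account},\\ \eta g_i/4,&\text{CPU account},\end{cases}\qquad\text{where } g_i=\frac{\eta^2}{10V_i}.\tag{5}$$

For $u\ge0$, let $e_k(u,\gamma)$ be the least weighted power with which stage $k$ can serve $u_j$ bits of each account $j$ in channel state $\gamma$. It is $+\infty$ if this is infeasible or violates a quota. The function $e_k(\cdot,\gamma)$ is closed, convex and nondecreasing, and it vanishes at $0$. Dropping the stage index, define
$$H(\pi,\gamma)=\max_{u\ge0}\{\pi\cdot u-e(u,\gamma)\},\qquad \bar H(\pi)=\mathbb E_{\mathsf P}H(\pi,\Gamma).\tag{6}$$
This is the per-slot problem of [1], with prices $\pi$ in place of the queue weights and with quotas added.

A function $F$ is *submodular* if $F(\pi\vee\pi')+F(\pi\wedge\pi')\le F(\pi)+F(\pi')$ for all $\pi,\pi'$.

**Lemma 1.** *For every stage and every $\gamma$, the function $H(\cdot,\gamma)$ is submodular.*

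*Proof.* See Appendix A. ∎

For a vector $x\ge0$ of account balances, define
$$K(\pi)=\sum_{\nu=0}^\infty\bar H(\pi-\nu h),\qquad J(x)=\sup_{\pi}\{\pi\cdot x-K(\pi)\}.\tag{7}$$
The sum is locally finite because $\bar H(\pi)=0$ for $\pi\le0$. The function $J$ is the dual form of the least energy plus holding cost needed to clear $x$ when every slot delivers its fading-averaged service. A maximizer in (7) is called a *price at $x$*. It is a subgradient of $J$ at $x$.

**Lemma 2.** *For every stage, the following hold.*

*(a) Every $x\ge0$ has a nonnegative price. The function $J$ is finite, nonnegative, closed, convex and nondecreasing. Adding an account with zero balance does not change it.*

*(b) If $0\le x\le X$ and $d\ge0$, then $J(X+d)-J(X)\ge J(x+d)-J(x)$.*

*(c) If $\pi$ is a price at $x$, then $\bar H(\pi)\le h\cdot x$.*

*(d) If $\pi$ is a price at $y$, there is a measurable rule $u(\gamma)$ attaining the maximum in (6) whose mean $\bar u=\mathbb E_{\mathsf P}u(\Gamma)$ satisfies*
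$$\bar u\le y,\qquad \pi-h\text{ is a price at }y-\bar u,\qquad \bar H(\pi)\ge h\cdot(y-\bar u).$$
*For a CPU stage, the rule can be taken constant.*

*(e) If the number of accounts, the balances $x_j$ and the ratios $x_j/q_j$ are bounded, then $J(x)\le C\|x\|_1$. The constant $C$ depends only on these bounds, the system, $\mathsf P$ and the $g_i$.*

*Proof.* See Appendix B. ∎

### B. The Algorithm

The algorithm keeps balance vectors $x^l,x^r,x^s$, initially zero. A radio account $j$ created from a batch of size $a_j$ includes a fictitious *reserve* of $\eta a_j$ bits, similar to the place-holder bits in [3]. The account is *live* while $x^r_j>\eta a_j$. All selections below are taken to be measurable.

---

**Algorithm 1** (operations in slot $t$)

1. **Split.** Take the nonempty batches of slot $t-1$ one at a time. For a batch of size $a$ at device $i$, *option* $b\in[0,a]$ does the following:
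   - It adds $a-b$ to $x^l_i$ and $b$ to $x^s_i$.
   - If $b>0$, it opens a radio account with balance $b+\eta a$ and quota $\eta^2a/4$.

   Apply an option that minimizes the resulting increase $\Delta(b)$ of $\sum_kJ_k(x^k)$.

2. **Price.** Put $y^l=x^l$ and $y^s_i=T_i(t)$. Put $y^r_j=x^r_j-q_j$ for live radio accounts and $y^r_j=x^r_j$ for the others. For each stage, find a nonnegative price $\pi^k$ at $y^k$, with the rule $u^k(\cdot)$ and mean $\bar u^k$ of Lemma 2(d).

3. **Serve.** Execute $\bar u^l$ locally and $\bar u^s$ at the server. Observe $\Gamma(t)$, and transmit $\min\{u^r_j(\Gamma(t)),\,x^r_j-\eta a_j\}$ bits from each live account. Use the least weighted power that delivers these amounts.

4. **Update.** Replace $x^k$ by $x^k-d^k$, where $d_j=u_j^r(\Gamma(t))$ for a live radio account and $d_j=\bar u_j$ for every other account.

---

The minimum in Step 1 exists, since $\Delta$ is continuous on $(0,a]$ and $\Delta(0)\le\Delta(0+)$.

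Let $U_i=\sum_j[x^r_j-\eta a_j]^+$, summed over the radio accounts of device $i$. This is the number of its bits waiting for transmission. By induction, after Step 1,
$$Q_i(t)=x^l_i+U_i,\qquad T_i(t)=x^s_i-U_i.\tag{8}$$
Since $\bar u^k\le y^k$, Step 3 serves only bits that are present. Since $u_j^r(\gamma)\le q_j$, we also have, for every channel realization,
$$0\le y^k-\bar u^k\le x^k-d^k.\tag{9}$$

**Remark 2.** Without quotas, a very rare channel state of very high capacity would look, after averaging, like a fast and reliable link. Pricing at $x_j-q_j$ gives (9), so no channel realization can overshoot the point at which the price was computed. The reserve keeps this correction small relative to the balance until the last real bit has left. Finally, splitting each batch on arrival lets the radio and the server be priced separately, so Lemma 1 is needed only within a stage.

## V. Performance Analysis

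We compare the algorithm with an auxiliary system that holds its accounts together with scaled copies of the benchmark's remaining work. Set
$$\sigma=1+\eta,\qquad n=\lceil 8/\eta^2\rceil,\qquad\rho=n/\sigma .$$
Since $\eta\le1/3$,
$$\sigma^2\le1+\varepsilon,\qquad 54\le\rho\le8/\eta^2,\qquad\sigma+2/\rho\le3/2.\tag{10}$$

Fix an $\varepsilon$-benchmark of finite cost. Almost surely its backlog tends to zero. Label its bits by batch, using first-in-first-out order in every buffer. For a batch $j$ that arrived before slot $t$, let $Z_j^k(t)$ be the amount of it that stage $k$ of the benchmark serves in slots $t,t+1,\dots$. Summing over the batches of device $i$,
$$\sum_j(Z^l_j+Z^s_j)=Q_i^*+T_i^*,\qquad\sum_jZ^r_j\le Q_i^*.\tag{11}$$

The variables $Z_j^k(t)$ depend on the future, so we work with
$$z_j^k(t)=\mathbb E[Z_j^k(t)\mid\mathcal F_t].$$
One *copy* of batch $j$ consists of $z^l_j/\sigma$ bits in its owner's local account, $z_j^s/\sigma$ bits in its owner's server account, and a separate radio account with balance $z^r_j/\sigma$ and quota $\eta^2a_j/4$.

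Let $X^k$ consist of $x^k$ together with $n$ copies of every batch. Then $X^k\ge x^k$, and $h^k\cdot X^k=h^k\cdot x^k+\rho\,h^k\cdot z^k$. Define the potential
$$\Phi=\frac1\rho\sum_k\big[(n+1)J_k(x^k)-J_k(X^k)\big].\tag{12}$$

**Lemma 3.** *Applying Step 1 to a batch and adding its $n$ copies does not increase $\Phi$.*

*Proof.* Let the batch have size $a$, and let $b$ be the chosen option. When the batch is inserted, its benchmark variables satisfy $z^r=z^s$ and $z^l+z^r=(1+\varepsilon)a$.

Consider the option $b^\circ=[a-z^l/\sigma]^+$. Its local load is $a-b^\circ\le z^l/\sigma$. If $b^\circ>0$, then by (10),
$$b^\circ\le b^\circ+\eta a=\frac{\sigma^2a-z^l}{\sigma}\le\frac{z^r}{\sigma}=\frac{z^s}{\sigma}.$$
So one copy is at least as large as option $b^\circ$ in every stage, and its radio account has the quota prescribed in Step 1.

Add to $X$ the chosen option and then the $n$ copies, one at a time. Every intermediate state dominates the value of $x$ before the insertion. By Lemma 2(a) and (b), $\sum_kJ_k(X^k)$ increases by at least
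$$\Delta(b)+n\Delta(b^\circ)\ge(n+1)\Delta(b).$$
The sum $\sum_kJ_k(x^k)$ increases by exactly $\Delta(b)$. ∎

Next, fix a slot $t$ and a stage. Let $x,y,X$ be the values after Step 1, which are $\mathcal F_t$-measurable. Let $X'$ be the auxiliary state after $x$ is replaced by $x-d$ and each $z_j(t)$ by $z_j(t+1)$, before the batches of slot $t$ are inserted. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\bar e=\mathbb E_{\mathsf P}\,e(u(\Gamma),\Gamma)$. Let $e^*$ be the benchmark's weighted power in this stage and slot.

**Lemma 4.** *For every stage,*
$$\mathbb E_tJ(x-d)\le J(x)-(1-\xi)(\bar e+h\cdot y)+2h\cdot\mathbb E_td,\tag{13}$$
$$\mathbb E_tJ(X')\ge J(X)-(1+\xi)\big[\bar e+(1+\rho)\,h\cdot X\big]-\rho\,\mathbb E_te^*.\tag{14}$$

*Proof.* Assumption 2 gives $(1-\xi)\bar u\le\mathbb E_td\le(1+\xi)\bar u$. By (9) and Lemma 2(b) and (d),
$$J(x)-J(x-d)\ge J(y-\bar u+d)-J(y-\bar u)\ge(\pi-h)\cdot d .$$
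The rule $u$ attains the maximum in (6), so $\pi\cdot\bar u=\bar e+\bar H(\pi)$. As $\pi\ge0$,
$$\pi\cdot\mathbb E_td\ge(1-\xi)\big(\bar e+h\cdot y-h\cdot\bar u\big)\ge(1-\xi)(\bar e+h\cdot y)-h\cdot\mathbb E_td.$$
This proves (13).

For (14), let $v$ be the benchmark's service vector in slot $t$. In the radio stage, spread the bits sent from batch $j$ equally over its $n$ copies. Each copy receives at most $(1+\varepsilon)a_j/n\le\eta^2a_j/4$ bits. Hence $v$ respects all quotas of the auxiliary system, and $e(v,\Gamma(t))\le e^*$. By the tower property,
$$X-\mathbb E_tX'=\mathbb E_td+\rho\,\mathbb E_tv.$$

Let $\varphi\ge0$ be a price at $X$, and let $H$ now refer to the accounts of the auxiliary system. The algorithm's rule is feasible there, so
$$\varphi\cdot\mathbb E_td\le(1+\xi)\,\varphi\cdot\bar u\le(1+\xi)\big(\bar e+\bar H(\varphi)\big).$$
On every sample path, $\varphi\cdot v\le e^*+H(\varphi,\Gamma(t))$. The price $\varphi$ is $\mathcal F_t$-measurable and $H\ge0$. Assumption 2 therefore gives
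$$\varphi\cdot\mathbb E_tv\le\mathbb E_te^*+(1+\xi)\bar H(\varphi),$$
even though $v$ may depend on the future. Now use $J(X')\ge J(X)-\varphi\cdot(X-X')$, together with $\bar H(\varphi)\le h\cdot X$ from Lemma 2(c). ∎

These two lemmas yield the main result.

**Theorem 1.** *Let $\varepsilon\in(0,1]$, and suppose that Assumptions 1 and 2 hold. For every finite arrival horizon, all $V_1,\dots,V_N>0$ and every $\varepsilon$-benchmark, Algorithm 1 satisfies*
$$\mathcal E+\frac{\varepsilon^4}{4000}\sum_i\frac{\mathcal D_i}{V_i}\;\le\;\mathcal E^*+\sum_i\frac{\mathcal D^*_i}{V_i}.\tag{15}$$

*Proof.* See Appendix C. ∎

**Remark 3.** With all $w_i=0$ and equal $V_i$, the theorem bounds the expected total delay by $4000\,\varepsilon^{-4}$ times that of any $\varepsilon$-benchmark. The proof relies on the convexity that comes from divisible tasks and divisible bandwidth. It does not cover an uplink that must give each slot to a single device.

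Write $c_\varepsilon=\varepsilon^4/4000$. The following corollaries hold under the assumptions of Theorem 1. The first concerns the long-term averages studied in [1].

**Corollary 1.** *Let arrivals continue forever, and consider an $\varepsilon$-benchmark whose total backlog $S^*(T)$ satisfies $\mathbb E[S^*(T)^2]=o(T)$. Then*
$$\frac1T\sum_{t<T}\mathbb E\Big[P_\Sigma+c_\varepsilon\sum_i\frac{Q_i+T_i}{V_i}\Big]\le\frac1T\sum_{t<T}\mathbb E\Big[P^*_\Sigma+\sum_i\frac{Q^*_i+T^*_i}{V_i}\Big]+o(1).$$

*Proof.* Delete the arrivals from slot $T$ on. This does not change the algorithm before slot $T$. From slot $T$, let the benchmark empty its buffers with all CPUs at peak frequency. This costs $O(1+\mathbb E[S^*(T)^2])=o(T)$. Apply Theorem 1. ∎

The second shows that the delays of all devices can be controlled simultaneously.

**Corollary 2.** *Fix a workload with a finite horizon, an $\varepsilon$-benchmark of finite cost and $\zeta>0$. There is a distribution over $(V_1,\dots,V_N)$, depending on these data, under which Algorithm 1 has*
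$$\mathcal E\le\mathcal E^*+\zeta\qquad\text{and}\qquad\mathcal D_i\le\mathcal D_i^*/c_\varepsilon+\zeta\quad\text{for every } i.$$

*Proof.* Let $\mathcal C$ be the closed convex hull of all points that dominate $(\mathcal E,\mathcal D_1,\dots,\mathcal D_N)$ for some parameter vector. It suffices to show that $\theta=(\mathcal E^*,\mathcal D_1^*/c_\varepsilon,\dots,\mathcal D_N^*/c_\varepsilon)$ lies in $\mathcal C$.

If it does not, there is $\lambda=(\lambda_0,\dots,\lambda_N)\ge0$ with $\lambda\cdot\theta<\inf_{\theta'\in\mathcal C}\lambda\cdot\theta'$. Since $\mathcal C$ lies in the nonnegative orthant, a small increase makes $\lambda$ strictly positive and preserves this inequality. Taking $V_i=c_\varepsilon\lambda_0/\lambda_i$ contradicts (15). ∎

The third exchanges the load margin for a power margin.

**Corollary 3.** *Let $\chi=\max\{(1+\varepsilon)^3,(1+\varepsilon)2^{\varepsilon R}\}$. Consider a non-causal schedule for the original finite-horizon workload. Suppose that its spectral efficiencies are at most $R$ bit/s/Hz, its frequencies are at most $1/(1+\varepsilon)$ of their peaks, and its transmit powers are at most $1/\chi$ of their peaks. Then (15) holds for this schedule with the right-hand side multiplied by $\chi$.*

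*Proof.* Multiply all its arrivals and service amounts by $1+\varepsilon$, keeping the bandwidth shares. By (1), the queues scale by $1+\varepsilon$. The CPU powers scale by $(1+\varepsilon)^3$. The transmit powers scale by at most $(1+\varepsilon)2^{\varepsilon R}$, because $2^{(1+\varepsilon)r}-1\le(1+\varepsilon)2^{\varepsilon r}(2^r-1)$ for $r\ge0$. The result is a feasible $\varepsilon$-benchmark. ∎

## VI. Converse Results

In this section all $w_i$ are zero, so only the total delay $\mathcal D=\sum_i\mathcal D_i$ matters. Let $\mathcal D^*$ be the least total delay of an $\varepsilon$-benchmark. Online algorithms may be randomized.

**Theorem 2.**

1. *There is a two-device system with constant channels in which, for $0<\varepsilon\le1/8$, every online algorithm has $\mathcal D\ge\mathcal D^*/(2048\,\varepsilon)$ on some deterministic workload. For $\varepsilon=0$, the ratio $\mathcal D/\mathcal D^*$ is unbounded.*
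2. *Let $0<\varepsilon<1$ and $C>0$, and drop Assumption 2. There is a two-device system in which every online algorithm has $\mathcal D\ge C\mathcal D^*$ on some deterministic arrival and channel sequence.*
3. *Let $N=m^2+1$ for an integer $m\ge2$. For any values of their parameters $V$ and $\epsilon_A$, Algorithms 1 and 3 of [1] have $\mathcal D\ge m\mathcal D^*/160$ on some instance with constant channels, even for $\varepsilon=1$.*

*Proof.* See Appendix D. ∎

**Remark 4.** By Theorem 1 and part 1 of Theorem 2, the best system-independent constant $c$ in (4) lies between $\varepsilon^4/4000$ and $2048\,\varepsilon$ for $\varepsilon\le1/8$. Part 3 shows that tuning $V$ cannot give the algorithms of [1] such a constant.

## VII. Conclusions

For multi-user MEC with divisible tasks, frequency-division access and approximately known i.i.d. fading, knowledge of the future has bounded value. It can be offset by a load margin $\varepsilon$ and a delay factor polynomial in $1/\varepsilon$, for any number of devices and any bounded non-anticipating traffic. Our constant is too large to guide a design numerically, and we have not evaluated the algorithm by simulation. It remains open to determine the exponent of $1/\varepsilon$, to obtain the same guarantee without channel statistics, and to treat channels with long memory.

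## Appendix

### A. Proof for Lemma 1

For the local stage, $H$ is a sum of functions of single coordinates, so it is submodular. For the server, $H$ is a nondecreasing function of $\max_i[\pi_i/L_i]^+$. Hence $H(\pi\vee\pi')=\max\{H(\pi),H(\pi')\}$ and $H(\pi\wedge\pi')\le\min\{H(\pi),H(\pi')\}$.

For the radio, fix $\gamma$ and let $R_i(\alpha,p)$ be the right-hand side of (2) on $[0,1]\times[0,p_{i,\max}]$. It is continuous, concave and nondecreasing. It is also supermodular, since $\partial R_i/\partial p$ is proportional to $\alpha\gamma_i/(\alpha N_0\omega+\gamma_ip)$, which is nondecreasing in $\alpha$.

Attach a multiplier $\mu\ge0$ to the bandwidth constraint. Attach $\lambda_i\ge0$ to the constraint that the accounts of device $i$ receive at most $R_i(\alpha_i,p_i)$ bits. The remaining constraints form a compact box, so Sion's minimax theorem [19] gives
$$H(\pi,\gamma)=\inf_{\mu\ge0,\ \lambda\ge0}\Big\{\mu+\sum_jq_j[\pi_j-\lambda_{i(j)}]^++\sum_iG_i(\lambda_i,\mu)\Big\},\tag{16}$$
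where $i(j)$ is the owner of account $j$ and
$$G_i(\lambda,\mu)=\max_{\alpha,p}\{\lambda R_i(\alpha,p)-w_ip-\mu\alpha\}.$$

We claim that $G_i$ is submodular. Let $\lambda'\ge\lambda$ and $\mu\ge\mu'$. Let $o=(\alpha,p)$ be optimal for $(\lambda',\mu)$, and let $o'=(\alpha',p')$ be optimal for $(\lambda,\mu')$. By monotonicity and supermodularity of $R_i$,
$$\lambda'R_i(o\vee o')+\lambda R_i(o\wedge o')\ge\lambda'R_i(o)+\lambda R_i(o').$$
Also $\mu'(\alpha\vee\alpha')+\mu(\alpha\wedge\alpha')\le\mu\alpha+\mu'\alpha'$, and the sum of the two powers is unchanged. Using $o\vee o'$ at $(\lambda',\mu')$ and $o\wedge o'$ at $(\lambda,\mu)$ gives
$$G_i(\lambda',\mu')+G_i(\lambda,\mu)\ge G_i(\lambda',\mu)+G_i(\lambda,\mu'),$$
which is the claim.

Each term $[\pi_j-\lambda_{i(j)}]^+$ is a convex function of a difference, so it is submodular. The expression in braces in (16) is therefore jointly submodular in $(\pi,\lambda,\mu)$. Taking the infimum over the lattice of multipliers preserves submodularity [20]: apply the defining inequality to near-optimal multipliers for $\pi$ and $\pi'$. ∎

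### B. Proof for Lemma 2

The functions $\bar H$ and $K$ are finite, nonnegative, convex and nondecreasing. By Lemma 1, they are submodular. Since $e$ is nondecreasing, they depend only on $[\pi]^+$. Moreover,
$$K(\pi)=\bar H(\pi)+K(\pi-h),\tag{17}$$
and $\pi$ is a price at $x$ exactly when $x\in\partial K(\pi)$.

**Parts (a) and (e).** All peak values are positive, and $\mathsf P(\Gamma_i>0)>0$. So there are constants $u_0,c_0,\beta>0$ with the following property. For each account $j$, on a set of channel states of probability at least $\beta$, serving $u\le\min\{u_0,q_j\}$ bits of that account alone costs at most $c_0u$. With $r_j=\beta\min\{u_0,q_j\}$, we get
$$\bar H(\pi)\ge r_j[\pi_j-c_0]^+\quad\text{for every } j.\tag{18}$$

Thus $K$ grows at least quadratically in $\max_j\pi_j$. Replacing $\pi$ by $[\pi]^+$ does not decrease the objective in (7), so a nonnegative maximizer exists. It follows that $J$ is finite and nondecreasing. It is closed and convex as a supremum of affine functions, and nonnegative because $K(0)=0$. An account with zero balance can be given price zero, and it then drops out of (6) and (7). This proves (a).

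For (e), let $\nu_j=\lceil x_j/r_j\rceil$ and $\bar\nu=\sum_j\nu_j$. Assign $\nu_j$ of the first $\bar\nu$ terms of $K$ to account $j$, and apply (18) to each. This gives $K(\pi)\ge\sum_jx_j(\pi_j-\bar\nu h_j-c_0)$. Hence $J(x)\le\sum_jx_j(c_0+\bar\nu h_j)$, and $\bar\nu$ is bounded under the hypotheses.

**Part (b).** Let $\pi$ be a price at $x+d$, and let $\varphi$ be a price at $X$. By (7) and submodularity of $K$,
$$
\begin{aligned}
J(X+d)+J(x)&\ge(\pi\vee\varphi)\cdot(X+d)+(\pi\wedge\varphi)\cdot x-K(\pi)-K(\varphi)\\
&=(\pi\vee\varphi)\cdot(X-x)+(\pi\vee\varphi)\cdot d+(\pi+\varphi)\cdot x-K(\pi)-K(\varphi)\\
&\ge\varphi\cdot X+\pi\cdot(x+d)-K(\pi)-K(\varphi)\\
&=J(X)+J(x+d).
\end{aligned}
$$

**Part (c).** Since $x\in\partial K(\pi)$, we have $K(\pi-h)\ge K(\pi)-h\cdot x$. Apply (17).

**Part (d).** By (17) and the sum rule for finite convex functions, $y=\bar u+y'$ with $\bar u\in\partial\bar H(\pi)$ and $y'\in\partial K(\pi-h)$. Since $K$ is nondecreasing, $y'\ge0$. The second inclusion says that $\pi-h$ is a price at $y'$. It also gives $\bar H(\pi)=K(\pi)-K(\pi-h)\ge h\cdot y'$.

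We now use the interchange theorem [21]: if a measurable convex integrand on $\mathbb R^d$ is integrable at every point, then each subgradient of its expectation is the expectation of a measurable selection of its subgradients. Thus $\bar u=\mathbb E_{\mathsf P}u(\Gamma)$ with $u(\gamma)\in\partial H(\pi,\gamma)$. Because $e(\cdot,\gamma)$ is closed and convex, $\partial H(\pi,\gamma)$ is the set of maximizers in (6). For a CPU stage, $H=\bar H$ and we take $u(\gamma)=\bar u$. ∎

### C. Proof for Theorem 1

We may assume that the right-hand side of (15) is finite. Let $\Phi(t)$ be the potential after Step 1 of slot $t$, so that $\Phi(0)=0$.

**The drift.** By Lemma 3, inserting new batches does not increase $\Phi$. Multiply (13) by $(n+1)/\rho=\sigma+1/\rho$, multiply (14) by $-1/\rho$, and add. Write $y=x-(x-y)$ and $h\cdot X=h\cdot x+\rho\,h\cdot z$. By (10) and $\eta=20\xi$, the coefficient of $-\bar e$ is
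$$(\sigma+1/\rho)(1-\xi)-(1+\xi)/\rho=\sigma-\xi(\sigma+2/\rho)\ge1+\xi,$$
and the coefficient of $-h\cdot x$ is
$$(\sigma+1/\rho)(1-\xi)-(1+\xi)(1+1/\rho)=\eta-\xi(1+\sigma+2/\rho)\ge7\eta/8.$$
Step 3 serves no more than the rules $u^k$ prescribe, so $\mathbb E_tP_\Sigma(t)\le(1+\xi)\sum_k\bar e_k$. Therefore
$$
\begin{aligned}
\mathbb E_t\Phi(t+1)-\Phi(t)\le{}&\mathbb E_t[P^*_\Sigma-P_\Sigma]-\frac{7\eta}8\sum_kh^k\cdot x^k+\frac32\sum_kh^k\cdot(x^k-y^k)\\
&+3\sum_kh^k\cdot\mathbb E_td^k+(1+\xi)(1+\rho)\sum_kh^k\cdot z^k.
\end{aligned}\tag{19}
$$

**The cost of pricing at $y$ instead of $x$.** For the local stage, $x^l=y^l$. A live radio account has $q_j=\eta^2a_j/4\le(\eta/4)x_j^r$, so
$$h^r\cdot(x^r-y^r)\le(\eta/4)\,h^r\cdot x^r.$$
For the server, (5) and (8) give
$$h^s\cdot(x^s-y^s)=(\eta/4)\sum_ig_iU_i\le(\eta/4)\,h^r\cdot x^r.$$
The third term on the right of (19) is therefore at most $(3\eta/4)\,h^r\cdot x^r$.

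**The actual queues.** By (8) and (11),
$$h^l\cdot x^l+h^s\cdot x^s=\frac\eta4\sum_ig_i(Q_i+T_i),\qquad\sum_kh^k\cdot z^k\le\frac{13}{12}\sum_ig_i\,\mathbb E_t[Q_i^*+T_i^*].$$
Balances stay nonnegative, so the total of all decrements is at most the total inserted. A batch of size $a$ at device $i$ inserts weighted balance at most $g_ia(1+\eta+\eta/4)\le\frac{17}{12}g_ia$. Every benchmark bit is counted in $Q_i^*$ for at least one slot. Hence
$$\mathbb E\sum_t\sum_kh^k\cdot d^k\le\frac{17}{12}\sum_ig_i\mathcal D_i^*.$$

Taking expectations in (19) and summing over $t<t_1$ gives
$$\mathbb E\Phi(t_1)+\sum_{t<t_1}\mathbb E\Big[P_\Sigma+\frac{7\eta^2}{32}\sum_ig_i(Q_i+T_i)+\frac\eta8h^r\cdot x^r\Big]\le\mathcal E^*+C_\eta\sum_ig_i\mathcal D_i^*,\tag{20}$$
where $C_\eta=\frac{13}{12}(1+\xi)(1+\rho)+\frac{17}4$. Using $\xi\le1/60$, $\eta\le1/3$ and (10),
$$C_\eta\le\frac{61}{60}\Big(\frac{26}{3\eta^2}+\frac{16}3\Big)\le\frac{61}{60}\cdot\frac{250}{27\eta^2}\le\frac{10}{\eta^2}.$$
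Thus $C_\eta g_i\le1/V_i$.

**The terminal term.** There are at most $NT$ batches, all of bounded size. Every radio balance in $X$ is at most $8/\eta^2$ times its quota. Lemma 2(e) gives
$$|\Phi(t)|\le C\sum_k\|X^k(t)\|_1$$
for a deterministic constant $C$. In particular, $\Phi$ is bounded.

Inequality (20) and identity (8) then show that $\sum_t\mathbb E\|x^k(t)\|_1<\infty$ for every stage. By (11), the same holds for $z^k$. Hence $\mathbb E\Phi(t_1)\to0$, and the constant $C$ does not enter the result. Let $t_1\to\infty$ in (20). Since
$$\frac{7\eta^2}{32}\,g_i=\frac{7\varepsilon^4}{25920\,V_i}\ge\frac{\varepsilon^4}{4000\,V_i},$$
we obtain (15). ∎

### D. Proof for Theorem 2

**Part 1.** Let $L_1=L_2=1$. Each local CPU and the server can execute one bit per slot, and the radio can carry at least one bit per slot from either device. Choose an integer $B\ge1/\varepsilon$, and put $R=\lfloor B/(16\varepsilon)\rfloor$. Then $B/(32\varepsilon)\le R\le B^2/16$.

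Each device receives $2B/(1+\varepsilon)$ bits in slot $0$. A uniformly random device $I$ also receives $2/(1+\varepsilon)$ bits in each of the slots $B,\dots,B+R-1$.

The benchmark gives the server to device $I$ from the start. In every slot, that device executes one bit and offloads one bit, while the other device works locally. This gives $\mathcal D^*\le6B^2+B+3R\le8B^2$.

The decisions of an online algorithm before slot $B$ are independent of $I$, and its server is empty in slot $1$. By the end of slot $B$, the server has executed at most $(B-2)/2+1=B/2$ bits of device $I$ in expectation. The local CPU has executed at most $B$ bits. So the expected backlog $Q_I+T_I$ at the start of slot $B+1$ is at least
$$\frac{2B}{1+\varepsilon}-\frac{3B}2\ge\frac B4.$$
While the arrivals continue, this backlog falls by at most $2\varepsilon$ per slot. Its expectation is therefore at least $B/8$ for $R$ slots. For one of the two values of $I$, we get $\mathcal D\ge RB/8\ge B^2/(256\varepsilon)$.

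For $\varepsilon=0$, take any $B\ge2$ and $R=B^2$. The same argument gives $\mathcal D\ge B^3/4$ and $\mathcal D^*\le10B^2$.

**Part 2.** Each of two devices receives one bit in slot $0$. Each local CPU can execute $\zeta$ bits per slot, and the server can execute two. Initially both devices have signal-to-noise ratio $S$ at full power and full bandwidth, with $\omega\tau\log_2(1+S)=1+\varepsilon$.

By concavity, the two devices together send at most $\omega\tau\log_2(1+2S)$ bits in slot $1$. As $S\to\infty$, this amount tends to $1+\varepsilon<2$. Fix $S$ so that it equals $2-2\delta$ for some $\delta>0$. From slot $2$ on, a uniformly random device $I$ has zero gain.

The benchmark offloads device $I$ in slot $1$ and the other device in slot $2$, so $\mathcal D^*\le10$. An online algorithm leaves at least $\delta-\zeta$ bits at device $I$ in expectation, and these must be executed locally. By Jensen's inequality, $\mathcal D\ge(\delta-\zeta)^2/(2\zeta)$ for one value of $I$. Take $\zeta$ sufficiently small.

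**Part 3.** The server offers one cycle per slot. Device $0$ has $L_0=m$ and receives $4$ bits in slot $0$. Each of the other $m^2$ devices, called *light*, has $L_i=1$ and receives $1/(4m^2)$ bits in each of the slots $0,\dots,2m-1$. The local CPUs together can execute at most $\zeta=1/(8m)$ bits in slots $1,\dots,2m$. The radio is strong enough that the minimum bandwidth share $\epsilon_A<1/N$ of [1] carries $8$ bits per slot at peak power.

With zero energy weights, Algorithm 1 of [1] transmits at peak power whenever $Q_i>T_i$. It gives the whole server to the device with the largest $T_i/L_i$. Device $0$ is therefore offloaded in slot $1$. For $2\le t\le2m$,
$$T_0(t)\ge4-\zeta-\frac{2m-2}m\ge2,\qquad\text{so}\qquad\frac{T_0(t)}{L_0}\ge\frac2m>\frac1{2m}\ge T_i(t)\quad(i\ne0).$$
During these slots the server serves only device $0$. It has no spare cycles, so the reallocation in Algorithm 3 of [1] changes nothing. The light devices hold at least $t/4-\zeta$ bits at the start of each slot $t\le2m$. Summing gives $\mathcal D\ge m^2/2$.

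With the workload doubled, the benchmark offloads every batch immediately and gives priority to the light devices. Their $m$ bits each spend two slots in the system. The total work is $9m$ cycles, so the $8$ bits of device $0$ leave by the end of slot $9m+1$. Hence $\mathcal D^*\le2m+8(9m+1)\le80m$. ∎
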